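\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\Set}{{\mathcal S}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\LP}{\textup{LP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[TDI set covering with no unimodular refinement]
{Totally Dual Integral Set Covering Systems with No Unimodular Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we construct a totally dual integral set covering system, that is, a clutter with the max-flow min-cut property, whose normal fan has no unimodular refinement, regular or not, into cones generated by its constraint vectors. For set packing, O'Shea and Seb\H{o} proved that a regular one always exists. The obstruction is purely global: each single cell of our fan has a regular unimodular triangulation. We also obtain a uniform clutter with the max-flow min-cut property whose incidence vectors have no unimodular triangulation, so a conjecture of Dupont and Villarreal is false even if regularity is dropped from it.

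The proofs combine Ramsey theory with a gluing theorem, which assembles overlapping clutters into one and preserves the max-flow min-cut property. The same theorem shows that it is coNP-complete to decide whether a normal fan is unimodular, even for non-degenerate packing systems with a $0$-$1$ matrix. This answers a problem of O'Shea and Seb\H{o}.
\end{abstract}

\maketitle

\section{Introduction}

Consider a matrix $A=[{\bf a}_1\cdots{\bf a}_n]\in\Z^{d\times n}$ and a cost vector ${\bf c}\in\R^n$ for which $Q_{\bf c}:=\{{\bf y}:{\bf y}A\le{\bf c}\}$ is nonempty. We write $\cone(A)$ and $\Z A$ for the cone and the lattice generated by the columns. For ${\bf b}\in\cone(A)$ put
$$
\LP_{A,{\bf c}}({\bf b}):=\textup{minimize}\,\{{\bf c}\cdot{\bf x}: A{\bf x}={\bf b},\ {\bf x}\ge{\bf 0}\}.
$$
The system ${\bf y}A\le{\bf c}$ is {\em totally dual integral} (TDI) if this program has an integer optimal solution whenever ${\bf b}$ is integer. A solution is {\em basic} if the columns in its support are linearly independent.

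A {\em clutter} $\C$ on a finite set $E$ is a family of nonempty subsets, its {\em members}, none of which contains another. It is {\em uniform} if all members have the same size. Let $M$ have the incidence vectors $\chi_C$, $C\in\C$, as columns. The {\em set covering system} of $\C$ is given by $A=[M\ I]$ and ${\bf c}=(-{\bf 1},{\bf 0})$, so that
$$-Q_{\bf c}=\{{\bf y}\ge{\bf 0}:{\bf y}M\ge{\bf 1}\}.$$
Here $\LP_{A,{\bf c}}({\bf b})$ asks for a largest fractional packing of members under the capacities ${\bf b}$, and the columns of $I$ are the {\em slacks}. The clutter has the {\em max-flow min-cut} (MFMC) property if this system is TDI. The theorems of Menger, of K\H{o}nig on matchings, of Edmonds on arborescences and of Lucchesi and Younger all assert that some clutter is MFMC.

The simplest reason for a system to be TDI is that its normal fan can be cut into unimodular cones generated by its constraint vectors. Building on Fulkerson \cite{fulkerson} and Seb\H{o} \cite{sebo}, O'Shea and Seb\H{o} \cite[Theorem 3.1]{os} proved that this accounts for every TDI {\em set packing} system ${\bf y}M\le{\bf 1}$, ${\bf y}\ge{\bf 0}$, and that a lexicographic perturbation of ${\bf c}$ produces the cones. They proposed this as a geometric route to recognizing perfect graphs. We ask whether the max-flow min-cut property has the same explanation, and whether the geometric test can be carried out efficiently. The first answer is no, and so is the second unless P${}={}$NP.

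Section~\ref{sec:gluing} proves a gluing theorem for MFMC clutters. Section~\ref{sec:covering} uses it to construct the system of the title, and Section~\ref{sec:recognition} applies it to the recognition problem. We first fix the terminology and state the results.

A {\em cell} is the set of columns whose inequalities are tight at some point of $Q_{\bf c}$. The family $\Delta_{\bf c}$ of all cells is identified with the {\em normal fan} of $Q_{\bf c}$. By complementary slackness, a feasible ${\bf x}$ is optimal exactly when its support lies in a cell.

A {\em triangulation} of $A$ is a family $\Gamma$ of sets of columns, its {\em faces}, which is closed under taking subsets and has the following property: every ${\bf b}\in\cone(A)$ has exactly one representation ${\bf b}=A{\bf x}$, ${\bf x}\ge{\bf 0}$, whose support is a face. We denote this representation by ${\bf x}_\Gamma({\bf b})$. Geometrically, $\Gamma$ subdivides $\cone(A)$ into simplicial cones generated by columns of $A$; no new generators are allowed. We call $\Gamma$ {\em unimodular} if each maximal face is a basis of $\Z A$, or equivalently, if ${\bf x}_\Gamma({\bf b})$ is integer for all ${\bf b}\in\cone(A)\cap\Z A$. It is {\em regular} if $\Gamma=\Delta_{{\bf c}'}$ for some ${\bf c}'$. A {\em refinement} of $\Delta_{\bf c}$ is a triangulation each of whose faces lies in a cell. If $\Z A=\Z^d$, a unimodular refinement proves that the system is TDI.

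Our main result is the following.

\medskip

\noindent{\bf Theorem~\ref{thm:main}} {\em There is an MFMC clutter such that every cell of its set covering system has a regular unimodular triangulation, but the normal fan has no unimodular refinement. There is also a uniform MFMC clutter whose incidence vectors have no unimodular triangulation.}

\medskip

The first clutter has an integer basic optimal packing for every integer capacity vector. Yet no continuous choice of basic optimal packings is integer at all integer capacities (Remark~\ref{rem:continuous}). Our second result answers \cite[Problem 3.2]{os}, and also its $0$-$1$ version posed in \cite{aim}. In short form:

\medskip

\noindent{\bf Theorem~\ref{thm:hard}} {\em Deciding whether the normal fan of a polytope is unimodular is coNP-complete, even for non-degenerate systems ${\bf y}A\le{\bf c}$, ${\bf y}\ge{\bf 0}$ with $A$ a $0$-$1$ matrix and ${\bf c}$ a positive integer vector.}

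\medskip

The closest earlier work is the following.

\begin{itemize}
\item[--] Dupont and Villarreal \cite[Conjecture 5.3]{dv} conjectured that the incidence vectors of a uniform MFMC clutter have a regular unimodular triangulation, and proved it for balanced clutters. Theorem~\ref{thm:main} excludes the non-regular triangulations as well. These are not given by a cost vector, so they cannot be ruled out by adding up linear inequalities on the costs. We use Ramsey theory instead.

\item[--] There are Hilbert bases without a unimodular triangulation \cite{fz}, and even without a unimodular cover \cite{bg,bghmw}. The latter example can be realized by a $0$-$1$ polytope; see \cite{gr}. Ohsugi and Hibi \cite{oh} found a normal edge polytope without a regular unimodular triangulation. The MFMC property is a much stronger requirement, since it constrains all cells at once, including those that contain slacks. We know no way of realizing these examples as cells of a TDI set covering system.

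\item[--] Ding, Feng and Zang \cite{dfz} proved that recognizing TDI set covering systems is coNP-complete, and testing degeneracy is NP-complete by \cite{ckm}. The point of Theorem~\ref{thm:hard} is that the hardness survives when all degeneracy has been removed.
\end{itemize}

Our clutters are very large, and we do not determine their size. We also do not decide whether every MFMC clutter has integer basic optimal packings (Problem~\ref{prob:cover}).

\section{Gluing TDI Systems}\label{sec:gluing}

In this section $A$ and ${\bf c}$ describe the set covering system of a clutter on $E$, and $d=|E|$. We begin by recalling the lexicographic method of \cite[\S 3]{os} in this setting.

Order the columns in any way. The {\em lexicographic optimum} for ${\bf b}$ is the lexicographically largest optimal solution of $\LP_{A,{\bf c}}({\bf b})$. It is the unique optimal solution for the costs
\begin{equation}\label{eq:perturb}
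c'_j:=c_j-\delta^j,\qquad \delta:=1/(d!+1).
\end{equation}
Indeed, each edge of the feasible polytope has an integer direction ${\bf g}$ with $|g_j|\le d!$, by Cramer's rule. Since $d!\sum_{j=i+1}^n\delta^j<\delta^i$ for all $i\ge0$, the sign of ${\bf c}'\cdot{\bf g}$ is that of ${\bf c}\cdot{\bf g}$ if this is nonzero. Otherwise it is opposite to the sign of the first nonzero entry of ${\bf g}$. So ${\bf c}'$ strictly increases along every edge leaving the lexicographic optimum. Consequently $\Delta_{{\bf c}'}$ is a regular refinement of $\Delta_{\bf c}$, which we call the {\em lexicographic refinement}.

\begin{remark}\label{rem:continuous}
Every continuous map ${\bf b}\mapsto{\bf x}({\bf b})$ that selects a basic optimal solution equals ${\bf x}_\Gamma$ for some refinement $\Gamma$. To see this, let $\sigma$ be the support of one of its values. Within the relative interior of $\cone(\sigma)$, consider the points ${\bf b}$ where ${\bf x}({\bf b})$ has support $\sigma$. They form a closed set by continuity. They also form an open set, because at nearby points the support is linearly independent and contains $\sigma$, while ${\bf b}$ lies in the span of $\sigma$. By connectedness and continuity, ${\bf x}({\bf b})$ is supported in $\sigma$ on all of $\cone(\sigma)$. Hence the supports form a triangulation.
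\end{remark}

A {\em cover} is a subset of $E$ that meets every member. We write ${\bf b}(B):=\sum_{e\in B}b_e$, and $\tau({\bf b})$ for the least capacity ${\bf b}(B)$ of a cover. For an MFMC clutter $Q_{\bf c}$ is an integer polyhedron \cite{eg}, so the largest fractional packing has value $\tau({\bf b})$ for all real ${\bf b}\ge{\bf 0}$.

If the column ${\bf a}_j$ has support $F$ and $B$ is an inclusionwise minimal cover, put $\rho_j(B):=|B\cap F|+c_j\ge0$. Call the column {\em thin} if $\rho_j(B)\le1$ for all such $B$. Slacks and members of size two are always thin. The next lemma is the covering form of Fulkerson's greedy argument.

\begin{lemma}\label{lem:thin}
For an MFMC clutter, the largest value of $x_j$ in an optimal solution of $\LP_{A,{\bf c}}({\bf b})$ is the least of the numbers
$$
b_e\quad(e\in F),\qquad\qquad \frac{{\bf b}(B)-\tau({\bf b})}{\rho_j(B)}\quad(B\text{ a minimal cover},\ \rho_j(B)>0).
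$$
If ${\bf b}$ is integer and the first $h$ columns are thin, then the first $h$ coordinates of the lexicographic optimum are integer.
\end{lemma}

\begin{proof}
An optimal solution with $x_j\ge\lambda\ge0$ exists if and only if ${\bf b}-\lambda{\bf a}_j\ge{\bf 0}$ and $\tau({\bf b}-\lambda{\bf a}_j)\ge\tau({\bf b})+\lambda c_j$. The second condition says that $\lambda\rho_j(B)\le{\bf b}(B)-\tau({\bf b})$ for all minimal covers $B$. This proves the formula. The coordinate $x_j$ of the lexicographic optimum is obtained by applying the formula to ${\bf b}-\sum_{i<j}x_i{\bf a}_i$, so the last statement follows by induction.
\end{proof}

We now describe the construction. Let $H$ be a graph on $V$, and let $\Set$ be a family of cliques of $H$, all of the same size $r\ge2$. For a clique $K$ put $\Set[K]:=\{S\in\Set:S\subseteq K\}$. A {\em decomposition} of ${\bf w}\in\R^V$ is a representation ${\bf w}=\sum_{S\in\Set}x_S\chi_S$ with ${\bf x}\ge{\bf 0}$. If ${\bf w}$ vanishes outside $K$, its decompositions use only $\Set[K]$.

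Replace each vertex $u$ by the block
$$
\widehat u:=\{u\}\cup\{(u,v,i): v\ne u,\ v\text{ is not adjacent to }u,\ i=1,2,3\}.
$$
For $S\subseteq V$ let $\widehat S$ be the union of the blocks of its vertices, and let $E:=\widehat V$. For ${\bf w}\in\R^V$ let $\widehat{\bf w}\in\R^E$ take the value $w_u$ on all of $\widehat u$. The {\em glued clutter} $\C(H,\Set)$ has two kinds of members:
\begin{itemize}
\item[--] the {\em long members} $\widehat S$, for $S\in\Set$;
\item[--] the {\em links} $\{(u,v,i),(v,u,i)\}$, three for each non-adjacent pair $u,v$.
\end{itemize}
The links are pairwise disjoint, and none of them lies in $\widehat K$ if $K$ is a clique. In particular $\C(H,\Set)$ is a clutter. The links prevent an optimal packing from mixing different cliques, so $\Set$ itself may be very far from MFMC.

\begin{theorem}\label{thm:gluing}
The set covering system of $\C(H,\Set)$ has the following properties.
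\begin{enumerate}
\item[(i)] The long members in any cell come from $\Set[K]$ for a single clique $K$.
\item[(ii)] If $K$ is a clique and ${\bf w}\in\cone(\Set[K])$, then the optimal solutions for $\widehat{\bf w}$ are exactly the decompositions of ${\bf w}$, with $\widehat S$ in place of $S$.
\item[(iii)] $\C(H,\Set)$ is MFMC if and only if $\Set[K]$ is MFMC for every clique $K$.
\item[(iv)] Suppose that $\C(H,\Set)$ is MFMC, that ${\bf b}$ is integer, and that slacks and links precede the long members. Then the lexicographic optimum is integer on slacks and links. Its other coordinates form the lexicographically largest decomposition of an integer vector of $\cone(\Set[K])$, where $K$ is any clique from which its long members come.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf (i)}: A cell is the support of an optimal solution ${\bf x}$ for some capacity vector. Suppose that it contains $\widehat S$ and $\widehat{S'}$, where $u\in S$ and $v\in S'$ are distinct and non-adjacent. Then $S\ne S'$. Decrease the weights of these two members by a small $\varepsilon>0$, and increase the weights of the three links of $u,v$ by $\varepsilon$. The result is a larger packing, a contradiction.

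\smallskip\noindent{\bf (ii)}: Since $\widehat{\bf w}$ vanishes outside $\widehat K$, no link can be used. Adding the constraints of the elements of $V$ shows that every packing has value at most ${\bf w}(V)/r$. Equality holds exactly for the decompositions of ${\bf w}$, and these leave no slack.

\smallskip\noindent{\bf (iii)}: If ${\bf w}\in\N^V$ vanishes outside $K$, then the packings under $\widehat{\bf w}$ are the packings of $\Set[K]$ under ${\bf w}$. This gives the necessity.

For the sufficiency let ${\bf b}\in\N^E$. By (i) there is a clique $K$ and an optimal packing whose long members come from $\Set[K]$. Among such packings choose ${\bf x}$ with the largest total weight on links. We claim that $x_L=\min(b_e,b_f)$ for every link $L=\{e,f\}$.

Suppose that $x_L$ is smaller. One element of $L$, say $f$, lies outside $\widehat K$. It is used by $L$ alone, so it has spare capacity. By optimality $e$ has none, and therefore $e$ lies in a long member of positive weight. Moving a little of this weight to $L$ contradicts the choice of ${\bf x}$.

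So the links have integer weights. Let $w_u$ be the least capacity that they leave on the block $\widehat u$. The long members of ${\bf x}$ form an optimal packing of $\Set[K]$ under the integer capacities ${\bf w}$, and we can replace it by an integer one of the same value.

\smallskip\noindent{\bf (iv)}: Slacks and links are thin, so Lemma~\ref{lem:thin} gives the first statement. Subtracting their contribution from ${\bf b}$ leaves an integer vector $\widehat{\bf w}$ with ${\bf w}\in\cone(\Set[K])$. The other coordinates form the lexicographic optimum for $\widehat{\bf w}$, and (ii) applies.
\end{proof}

To get a uniform clutter we pass to a cuboid in the sense of \cite{acgl}. Take a second copy $\bar e$ of every $e\in E$. Let $\U(H,\Set)$ consist of the sets $U\cup\{\bar e:e\in E\setminus U\}$, where $U\subseteq E$ contains a member of $\C(H,\Set)$. All these sets have size $|E|$.

\begin{proposition}\label{prop:uniform}
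If $\C(H,\Set)$ is MFMC, then so is $\U(H,\Set)$. If $K$ is a clique, ${\bf w}\in\cone(\Set[K])$ and $k={\bf w}(V)/r$, then the nonnegative representations of $(\widehat{\bf w},k{\bf 1}-\widehat{\bf w})$ by members of $\U(H,\Set)$ use only sets $U=\widehat S$, and they are exactly the decompositions of ${\bf w}$.
\end{proposition}

\begin{proof}
Let ${\bf b}$ be an integer capacity vector. The covers of $\C(H,\Set)$ and the pairs $\{e,\bar e\}$ are covers of $\U(H,\Set)$. Let $t$ be the least capacity among them. Pack $t$ members of $\C(H,\Set)$, and then add each $e\in E$ to further sets of this packing until it is used $\min(b_e,t)$ times. In the corresponding members of $\U(H,\Set)$ the element $\bar e$ is used $t-\min(b_e,t)\le b_{\bar e}$ times. This is an integer packing of value $t$, so it is optimal.

A representation of $(\widehat{\bf w},k{\bf 1}-\widehat{\bf w})$ has total weight $k$. Every set $U$ in it lies in $\widehat K$, and so contains a long member $\widehat{S_U}$. We have $\sum x_U\chi_{S_U}\le{\bf w}$, and both sides have coordinate sum $rk$, so they are equal. Hence $\sum x_U\chi_{\widehat{S_U}}=\widehat{\bf w}$, which forces $U=\widehat{S_U}$. The converse is clear.
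\end{proof}

\section{Set Covering}\label{sec:covering}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] There is an MFMC clutter whose set covering system has the following properties. Every cell has a regular unimodular triangulation, and every ${\bf b}\in\N^E$ has an integer basic optimal solution, but the normal fan has no unimodular refinement.
\item[(b)] There is a uniform MFMC clutter whose incidence vectors have no unimodular triangulation.
\end{enumerate}
\end{theorem}

We will glue many copies of one clutter $\G$ with twelve members. It has unimodular triangulations, but certain choices of diagonals on its faces extend to none of them. Ramsey theory will show that these choices cannot be avoided in all copies at once.

The ground set $W$ of $\G$ has three {\em parts}
$$X=\{p,s,q,\ell\},\qquad Y=\{y_0,y_1\},\qquad Z=\{z_0,z_1\}.$$
A {\em triple} takes one element from each part. We abbreviate $\{p,y_i,z_j\}$ to $p_{ij}$, and similarly for $s$, $q$ and $\ell$. The members of $\G$ are all triples except the four {\em absent} ones
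$$p_{00},\qquad q_{11},\qquad \ell_{01},\qquad \ell_{10}.$$
Two triples are {\em neighbours} if they differ in exactly one part. No two absent triples are neighbours. Exchanging $p$ with $q$ and the indices $0$ with $1$ is a symmetry of $\G$.

\begin{lemma}\label{lem:mfmc}
The clutter $\G$ is MFMC.
\end{lemma}

\begin{proof}
If a cover contains no part, then its complement contains a triple, and all triples in its complement are absent. As no two of them are neighbours, the complement is a single triple. So the minimal covers are the three parts and the four sets $W\setminus m$ with $m$ absent.

Let ${\bf w}\in\N^W$ and $k=\tau({\bf w})$. After lowering ${\bf w}$, we may assume that every element of positive capacity lies in a minimal cover of capacity $k$. We claim that every part then has capacity $k$. Suppose that ${\bf w}(P)>k$ for a part $P$. Then some element of $P$ lies in a cover $W\setminus m$ of capacity $k$. The element of $m\cap P$ has positive capacity, since otherwise ${\bf w}(W\setminus m)\ge{\bf w}(P)$. So it lies in another cover $W\setminus m'$ of capacity $k$. The triples $m$ and $m'$ differ in $P$ and in a second part $P'$. Thus the two covers together contain $P\cup P'$, and $2k\ge{\bf w}(P)+{\bf w}(P')>2k$, a contradiction.

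Hence ${\bf w}$ is a sum of $k$ triples. Choose them so that as few as possible are absent, and suppose that one of them, $m$, is absent. Since ${\bf w}(W\setminus m)\ge k$, another one, $T$, differs from $m$ in at least two parts. Exchange the elements of $m$ and $T$ in one of these parts. This turns $m$ into one of its neighbours, which is a member. If $T$ differs from $m$ in exactly two parts, then $T$ also becomes a neighbour of $m$. Otherwise there are three possible exchanges. They cannot all turn $T$ into an absent triple, for then all four absent triples would lie in $m\cup T$, which has only two elements of $X$. So some exchange produces two members, contrary to our choice.
\end{proof}

Such two-by-two exchanges are familiar from Davies and McDiarmid \cite{dm}. By setting capacities to zero, we see that $\G[K]$ is MFMC for every $K\subseteq W$.

\begin{lemma}\label{lem:lex}
Order the members of $\G$ so that $p_{11},q_{00},\ell_{00},\ell_{11}$ come first, in this order. Then the lexicographically largest decomposition of every integer vector in $\cone(\G)$ is integer.
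\end{lemma}

\begin{proof}
For a vector in $\cone(\G)$ the optimal packings are its decompositions. Both $p_{11}$ and $q_{00}$ meet every absent triple, so they are thin, and their coefficients are integer by Lemma~\ref{lem:thin}. Subtract their contribution. No decomposition of the remaining vector ${\bf w}$ uses either of them. By the formula of Lemma~\ref{lem:thin}, one of three cases holds.

\smallskip\noindent{\bf Case 1.} ${\bf w}(W\setminus m)=\tau({\bf w})$ for some absent $m$. Then only neighbours of $m$ are used. Each has its own element outside $m$, so the coefficients are entries of ${\bf w}$.

\smallskip\noindent{\bf Case 2.} ${\bf w}$ vanishes on an element of $Y\cup Z$. Then the decompositions are the solutions of a bipartite transportation problem between the other two parts. The lexicographically largest one is a vertex, so it is integer.

\smallskip\noindent{\bf Case 3.} $w_p=w_q=0$. The absent triples in $W\setminus\{p,q\}$ are $\ell_{01}$ and $\ell_{10}$. So $\ell_{00}$ and $\ell_{11}$ are thin in $\G[W\setminus\{p,q\}]$, and their coefficients are integer. What remains is a transportation problem between $Y$ and $Z$.
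\end{proof}

Next we isolate what the triangulations would have to provide. Let $H$ and $\Set$ be as in Section~\ref{sec:gluing}. We write an integer decomposition of ${\bf w}$ as a monomial in the members, and call ${\bf w}$ its {\em degree}. A {\em rule} on $(H,\Set)$ declares some monomials {\em standard} in such a way that:
\begin{enumerate}
\item[(R1)] a monomial is standard if its support lies in the support of a standard monomial;
\item[(R2)] for every clique $K$, every sum of members of $\Set[K]$ is the degree of exactly one standard monomial.
\end{enumerate}
On a single clique this is a square-free monomial $A$-graded ideal in the sense of \cite[Chapter 10]{stu}. For $\G$ we take $H$ to be complete.

\begin{lemma}\label{lem:obstruction}
Suppose that, for a rule on $\G$, the monomials
\begin{equation}\label{eq:sides}
p_{11}s_{01},\qquad p_{11}s_{10},\qquad q_{00}s_{01},\qquad q_{00}s_{10}
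\end{equation}
are all nonstandard. Then
\begin{enumerate}
\item[(i)] at least one of $p_{11}s_{00}$ and $q_{00}s_{11}$ is standard, and
\item[(ii)] $s_{00}s_{11}$ is standard.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf (i)}: Suppose that neither is standard. The monomial $\ell_{00}p_{11}$ is the only one of its degree, so it is standard. By (R1) so is $\ell_{00}p_{11}^2$. Hence $\ell_{11}p_{01}p_{10}$, which has the same degree as $\ell_{00}p_{11}^2$, is nonstandard.

The degree of $\ell_{00}p_{11}^2s_{11}$ contains each of $y_0$ and $z_0$ once. According to whether they lie in the same factor or not, the monomials of this degree are
$$
\ell_{00}p_{11}^2s_{11},\qquad \ell_{11}p_{11}^2s_{00}
$$
and
$$
\ell_{11}p_{01}p_{10}s_{11},\qquad \ell_{11}p_{01}p_{11}s_{10},\qquad \ell_{11}p_{10}p_{11}s_{01}.
$$
Each of the last four has a nonstandard divisor. So the first is standard, and so is its divisor $\ell_{00}s_{11}$. By the symmetry of $\G$, the monomial $\ell_{11}s_{00}$ is standard too. These two have the same degree, contradicting (R2).

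\smallskip\noindent{\bf (ii)}: By (i) and symmetry we may assume that $p_{11}s_{00}$ is standard. Then $p_{10}s_{01}$ and $p_{01}s_{10}$, which have the same degree, are not. The monomials of the degree of $p_{11}s_{00}s_{11}$ are
$$
p_{11}s_{00}s_{11},\qquad p_{11}s_{01}s_{10},\qquad p_{10}s_{01}s_{11},\qquad p_{01}s_{10}s_{11}.
$$
The last three have nonstandard divisors. So the first is standard, and so is $s_{00}s_{11}$.
\end{proof}

To force a violation of this lemma we use the theorem of Ne\v{s}et\v{r}il and R\"odl \cite{nr77,nr83}, in the form stated in \cite{ehn}. The {\em free amalgam} of two relational structures over a common induced substructure is their union, with no further identifications and no further tuples in the relations. An {\em ordered} structure carries an arbitrary linear order. A {\em copy} of it is an induced substructure that is isomorphic to it by an order-preserving map.

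\begin{theorem}[Ne\v{s}et\v{r}il and R\"odl]\label{thm:nr}
Let $\K$ be a class of finite structures in a finite relational language that is closed under isomorphisms, induced substructures and free amalgams. For all ordered members $F$ and $B$ of $\K$ and every $t\ge1$ there is an ordered member $D$ of $\K$ with the following property. For every colouring of the copies of $F$ in $D$ with $t$ colours, there is a copy of $B$ in $D$ in which all copies of $F$ have the same colour.
\end{theorem}

Repeated application gives the same conclusion for finitely many structures $F$ simultaneously.

\begin{proposition}\label{prop:norule}
There are a graph $H$ and a family $\Set$ of its triangles such that there is no rule on $(H,\Set)$, and for every clique $K$ the clutter $\Set[K]$ is isomorphic to $\G[K']$ for some $K'\subseteq W$.
\end{proposition}

\begin{proof}
A {\em pattern} consists of a finite set partitioned into parts $V_1,V_2,V_3$, a graph on this set, and a family of triangles that meet each part once. It is a relational structure with three unary relations, one binary relation and one ternary relation. For $i=1,2,3$ let $G_i$ be the pattern given by $\G$ and the complete graph on $W$, where $V_i=X$ and the other two parts are $Y$ and $Z$.

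Let $\K$ be the class of patterns in which every clique induces a pattern isomorphic to an induced subpattern of some $G_i$. A clique of a free amalgam lies in one of its two sides, so Theorem~\ref{thm:nr} applies to $\K$.

We colour two kinds of patterns, both with a complete graph and both ordered so that $V_1<V_2<V_3$.
\begin{itemize}
\item[--] A {\em square} has two elements in each of two parts $V_i,V_j$ and one element in the third, and all four triples are members. There are three types, one for each pair $\{i,j\}$.
\item[--] A {\em corner} has two elements in each part, and exactly one triple $m$ is absent. There are eight types, according to whether $m$ takes the smaller or the larger element in each part.
\end{itemize}
Let $B$ be the disjoint union of all orderings of $G_1,G_2,G_3$ with $V_1<V_2<V_3$, the components being ordered one after another. Let $D$ be given by Theorem~\ref{thm:nr} for $B$, the eleven types above and three colours. Let $H$ and $\Set$ be the graph and the triangles of $D$. The condition on cliques holds because $D\in\K$.

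Suppose that there is a rule on $(H,\Set)$. The two diagonals of a square are the only monomials of their degree, so exactly one is standard. Give the square the sign $+$ if the standard diagonal consists of the triple of smallest elements and the triple of largest elements, and the sign $-$ otherwise. A corner has three pairs of disjoint members, and again exactly one is standard. This pair contains exactly one neighbour of $m$. Colour the corner by the index of the part in which this neighbour differs from $m$.

Pass to a copy of $B$ in which the colours depend only on the types. Let $\sigma_{ij}$ be the sign of its squares of type $\{i,j\}$. Reversing the order within a part $V_j$ changes the two signs that involve $j$, and permutes the types of corners. So we can choose on each part an order $\prec$, the given one or its reverse, for which $\sigma_{12}=\sigma_{13}=+$. From now on signs and types refer to $\prec$. For each $i$, our copy of $B$ has a component $G_i$ in which
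\begin{equation}\label{eq:order}
p\prec s\prec q,\qquad y_0\prec y_1,\qquad z_0\prec z_1 .
\end{equation}
If both signs that involve $i$ are $+$, then in this component
$$p_{01}s_{11},\qquad p_{10}s_{11},\qquad s_{00}q_{01},\qquad s_{00}q_{10}$$
are standard diagonals of squares. The other diagonals of these four squares are the monomials \eqref{eq:sides}, so Lemma~\ref{lem:obstruction} applies.

\smallskip\noindent{\bf Case 1.} $\sigma_{23}=-$. Take $i=1$. Then $s_{00}s_{11}$ is nonstandard, contrary to Lemma~\ref{lem:obstruction}(ii).

\smallskip\noindent{\bf Case 2.} $\sigma_{23}=+$. Let $\alpha$ be the colour of the corners whose absent triple takes the smaller element in every part. Let $\beta$ be the colour of those where it takes the larger element in every part. Choose $i\in\{1,2,3\}\setminus\{\alpha,\beta\}$. By \eqref{eq:order}, the corner $\{p,s\}\cup Y\cup Z$ of our component has colour $\alpha$. Its absent triple $p_{00}$ differs from $s_{00}$ in the part $X=V_i$, so $p_{11}s_{00}$ is nonstandard. In the same way the corner $\{s,q\}\cup Y\cup Z$ has colour $\beta$, so $q_{00}s_{11}$ is nonstandard. This contradicts Lemma~\ref{lem:obstruction}(i).
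\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:main}.} Take $H$ and $\Set$ from Proposition~\ref{prop:norule}. The clutters $\C(H,\Set)$ and $\U(H,\Set)$ are MFMC by Lemma~\ref{lem:mfmc}, Theorem~\ref{thm:gluing}(iii) and Proposition~\ref{prop:uniform}.

Let $\sigma$ be a cell of the set covering system of $\C(H,\Set)$, and let $K$ be a clique as in Theorem~\ref{thm:gluing}(i). Put the slacks and links first, and order the members of $\Set[K]$ as in Lemma~\ref{lem:lex}. For ${\bf b}\in\cone(\sigma)$ every optimal solution is supported in $\sigma$, so the lexicographic refinement restricts to a regular triangulation of $\sigma$. If ${\bf b}$ is also integer, then the lexicographic optimum is integer by Theorem~\ref{thm:gluing}(iv) and Lemma~\ref{lem:lex}. Thus this triangulation of $\sigma$ is unimodular. Every ${\bf b}\in\N^E$ lies in the cone of some cell, and so it has an integer basic optimal solution.

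Suppose that the normal fan has a unimodular refinement $\Gamma$. Call a monomial in $\Set$ standard if the corresponding long members form a face of $\Gamma$. Then (R1) holds. If ${\bf w}$ is a sum of members of $\Set[K]$ for a clique $K$, then ${\bf x}_\Gamma(\widehat{\bf w})$ is integer and optimal. By Theorem~\ref{thm:gluing}(ii) it is a decomposition of ${\bf w}$, and it is the only standard one. So (R2) holds, contrary to Proposition~\ref{prop:norule}. This proves (a).

A unimodular triangulation of the incidence vectors of $\U(H,\Set)$ would give a rule in the same way. Indeed, $(\widehat{\bf w},k{\bf 1}-\widehat{\bf w})$ with $k={\bf w}(V)/3$ is a sum of members, and by Proposition~\ref{prop:uniform} its representations are the decompositions of ${\bf w}$. This proves (b). \qed

\begin{remark}
The unimodular cones can be made arbitrarily rare. Take the disjoint union of $N$ copies of either clutter; it is again MFMC. A refinement in case (a), or a triangulation in case (b), restricts to one for each copy. Its maximal faces are all the unions of one maximal face from each copy. If a single copy has $n$ columns, then the proportion of maximal faces that are unimodular is at most $(1-2^{-n})^N$.
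\end{remark}

Covering the cells by unimodular cones is enough for the TDI property, and our first clutter admits such a cover. The following question therefore remains open.

\begin{problem}\label{prob:cover}
Does the set covering system of every MFMC clutter have an integer basic optimal solution for every integer capacity vector?
\end{problem}

\section{Recognition}\label{sec:recognition}

By \cite[Theorem 3.1]{os}, testing perfection amounts to testing whether the lexicographic refinement of a set packing system is unimodular. This led to two questions. Can one decide in polynomial time whether a normal fan is {\em unimodular}, in the sense that the system is non-degenerate and the tight inequalities have determinant $\pm1$ at every vertex \cite[Problem 3.2]{os}? Can one decide whether it has a regular unimodular refinement \cite[Problem 3.3]{os}? Theorem~\ref{thm:gluing} shows that both tasks are hard.

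\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(a)] Given a clutter and an order of the columns of its set covering system, it is NP-hard to distinguish the case where the lexicographic refinement is unimodular from the case where the system is not TDI. In particular, deciding whether a regular unimodular refinement exists is coNP-hard.
\item[(b)] Deciding whether the normal fan of a polytope is unimodular is coNP-complete. It remains coNP-hard for systems ${\bf y}A\le{\bf c}$, ${\bf y}\ge{\bf 0}$ that are known to be non-degenerate, with $A$ a $0$-$1$ matrix and ${\bf c}$ a positive integer vector given in binary.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf (a)}: Let $H$ be a graph whose vertices are partitioned into stable sets $V_1,\ldots,V_k$, where $k\ge3$ is odd. Deciding whether $H$ has a clique of size $k$ is NP-complete, by the reduction from satisfiability in \cite{karp} with clauses repeated if necessary. Let $\Set$ consist of the edges of $H$ between $V_i$ and $V_{i+1}$, for all $i$ modulo $k$. The clutter $\C(H,\Set)$ has polynomial size. Order its columns with slacks and links first.

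If $K$ is a clique of size $k$, then $\Set[K]$ is an odd cycle. It is not MFMC, so the system is not TDI by Theorem~\ref{thm:gluing}(iii). If there is no such clique, then every $\Set[K]$ is a disjoint union of paths. It is MFMC by K\H{o}nig's theorem. Moreover, an integer vector in its cone has just one decomposition, which is integer, as one sees by removing leaves. By Theorem~\ref{thm:gluing}(iii) and (iv), the lexicographic refinement is unimodular.

\smallskip\noindent{\bf (b)}: A vertex that violates the condition is a certificate, so the problem is in coNP. For the hardness take the system from (a), the costs ${\bf c}'$ from \eqref{eq:perturb} and $\Gamma=\Delta_{{\bf c}'}$. Let
$$P:=\{{\bf y}:{\bf y}A\le{\bf c}',\ y_e\ge-2\text{ for all }e\in E\}.$$
All entries of ${\bf c}'$ lie strictly between $-2$ and $0$, and the points of $Q_{{\bf c}'}$ have negative coordinates. So if a column is tight at a point of $Q_{{\bf c}'}$, then $y_e>-2$ on its support.

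At a vertex of $P$ let $F=\{e:y_e=-2\}$, and let $\sigma\in\Gamma$ be the set of tight columns. These columns are linearly independent and vanish on $F$. Hence all tight inequalities are linearly independent, and the system is non-degenerate. If $\Gamma$ is unimodular, then $\sigma$ is part of a basis of $\Z^E$ and spans $\R^{E\setminus F}$. So it is a basis of $\Z^{E\setminus F}$, and the determinant at the vertex is $\pm1$.

Conversely, each maximal face of $\Gamma$ is the tight set of a vertex of $Q_{{\bf c}'}$. The supports of its columns cover $E$, so this is also a vertex of $P$, with $F=\emptyset$. Thus the normal fan of $P$ is unimodular if and only if $\Gamma$ is. Translating $P$ by $2\cdot{\bf 1}$ and dilating it by $\delta^{-n}$ gives a system of the required form and of polynomial size.
\end{proof}

Theorem~\ref{thm:hard} does not rule out a geometric algorithm for recognizing perfect graphs. Unless P${}={}$NP, however, such an algorithm must use the special form of the right hand side, and not only the $0$-$1$ packing matrix and the non-degeneracy.

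\end{document}
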